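\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage[colorlinks,linkcolor=red,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Multipole collapse in two-layer neural networks]{Multipole collapse and the long-time behaviour of jointly trained two-layer neural networks}
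\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an infinitely wide two-layer network whose layers are trained together, by population gradient flow, on a single-index model with unknown link. We classify the long-time behaviour for every ratio of learning rates, both in finite dimension and in the high-dimensional limit of Berthier--Montanari--Zhou and Gerbelot--Mourrat. The activation is analytic, and no convergence or boundedness of the trajectory is assumed. For almost every link there are three possibilities: the risk tends to its infimum, the network degenerates to one neuron, or groups of neurons merge into a multipole. In the last case there is an integer $n\geq2$ such that the risk settles at rate $t^{-1/n}$ and the outer weights diverge at rate $t^{(n-1)/2n}$. We deduce that every odd link which is a positive mixture of smoothed copies of the activation is learned entirely, in a time independent of the dimension. Conversely, every $n\geq3$ occurs on an open set of links: training can recover the components up to any prescribed degree $L\geq2$ and then stop forever.
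\end{abstract}

\maketitle

\section{Introduction}
A single-index model with unknown link is one of the simplest problems in which both layers of a neural network have something to learn. The first layer has to find a direction, and the second has to fit a function of one variable. Most guarantees for this problem separate the two tasks, by training in stages \cite{BBSS} or by optimizing the link directly in a Hilbert space \cite{PVS}. What plain gradient flow does is much less clear.

Mean-field theory \cite{MMN,CB} offers one approach. Its global convergence theorems \cite{CB,Woj,PPP} state that, if the flow converges and the initialization covers enough of the parameter space, then the limit is optimal. Both hypotheses are problematic here. The outer weights may diverge, and in high dimension all neurons start orthogonal to the hidden direction.

A second approach is to compute the trajectory when the second layer is fast. Berthier, Montanari and Zhou \cite{BMZ} predicted in this way that the Hermite components of the link are learned one after the other. Gerbelot and Mourrat \cite{GM} proved this for the constant and linear components. They also derived a constrained system for the onset of the quadratic one, and observed numerically that the weights become singular at that point. Neither work determines where the dynamics ends, and \cite{GM} describes the joint training problem as unresolved.

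In this paper we study the end of the dynamics, for an arbitrary ratio of learning rates. Apart from degeneration to a single neuron, we find one obstruction to learning. Several groups of neurons with alternating signs approach a common overlap while their weights diverge, so that together they compute a derivative of the activation. We call this a multipole. Theorem \ref{thm:main} shows that a generic link has no other obstruction, and gives the exponents of the collapse. Theorem \ref{thm:learn} excludes both kinds of failure for an infinite-dimensional class of links. To our knowledge, it is the first proof that the system of \cite{BMZ,GM} learns a non-polynomial misspecified link from its standard initial condition. Theorem \ref{thm:stop} shows that multipoles of every order $n\geq3$ do form from that initial condition.

\section{Setting}
Let $\gamma$ be the standard Gaussian measure. We write $\sigma_k,\varphi_k$ for the coefficients of $\sigma,\varphi\in L^2(\gamma)$ in the orthonormal Hermite basis $(\He_k)$. The inputs are standard Gaussian in $\mathbb{R}^d$, $d\geq3$, and the target is $\varphi(\langle u_*,\cdot\rangle)$ with $u_*\in\mathbb{S}^{d-1}$. The network $\frac1m\sum_i a_i\sigma(\langle u_i,\cdot\rangle)$ has risk $\mathcal{R}$, equal to half the mean squared error, and is trained by
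\begin{equation}\label{eq:net}
\varepsilon\,\partial_t a_i=-m\,\partial_{a_i}\mathcal{R},\qquad \partial_t u_i=-m(I_d-u_iu_i^\top)\nabla_{u_i}\mathcal{R}.
\end{equation}
Initially the $(a_i,u_i)$ are i.i.d., with $a_i\sim P_A$ and $u_i$ independent and uniform on the sphere.

When $m=\infty$, the law of a neuron stays invariant under the rotations fixing $u_*$. We can therefore write $u=\cos x\,u_*+\sin x\,w$, where $w$ is a uniform unit vector of $u_*^\perp$ that does not move. The angle $x\in\T=\mathbb{R}/2\pi\mathbb{Z}$ is given a symmetric law, and $s=\cos x$ is the \emph{overlap}. Set
\[
\Phi(x)=\mathbb{E}_w\,\sigma(\langle u,\cdot\rangle)\quad(d<\infty),\qquad\Phi(x)=\sum_{k\geq0}\sigma_k\cos^k(x)\,\He_k\quad(d=\infty).
\]
Let $H$ be the closed span of the $\Phi(x)$, and $y$ the projection of the target on $H$. The mean-field flow is
\begin{equation}\label{eq:flow}
\varepsilon\,\partial_t a=W_t(x),\qquad\partial_t x=aW_t'(x),\qquad W_t=\langle r_t,\Phi(\cdot)\rangle,\qquad r_t=y-f_t,\qquad f_t=\overline{a\Phi(x)}.
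\end{equation}
Neurons are labelled by their initial condition $\omega\in\Omega$, and a bar denotes the average over $\omega$. Here $\Omega=\operatorname{supp}P_A\times\T$ if $d<\infty$, and $\Omega=\operatorname{supp}P_A\times\{\pm\pi/2\}$ if $d=\infty$. In both cases non-empty open subsets of $\Omega$ have positive mass. For $d=\infty$, \eqref{eq:flow} written in the variables $(a,s)$ is the system studied in \cite{BMZ,GM}, with $s(0,\cdot)=0$.

The quantity $R(t)=\frac12\norm{r_t}^2$ is the risk minus its infimum over all networks. It is non-increasing, so $W_t$ is bounded and solutions are global.

\medskip
\paragraph{\textbf{Notations}} We put $R_\infty=\lim R(t)$, $\cE=R-R_\infty$ and $\cA=\overline{a^2}$. The even signed measure $\mu_t$ on $\T$ is defined by $\mu_t(\psi)=\overline{a\psi(x)}$. For a distribution $\mu$ we write $\Phi\mu=\mu(\Phi)$, so that $f_t=\Phi\mu_t$. An even function $W(x)$, viewed as a function of $s$, is denoted $V(s)$. The constants $c,C>0$ may change from line to line.

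\section{Main results}
\paragraph{\textbf{Assumption 1}}
\begin{itemize}
\item There are $C$ and $\varrho<1$ such that $0<|\sigma_k|\leq C\varrho^k$ for all $k$.
\item The support of $P_A$ is a compact interval, not reduced to a point.
\end{itemize}
This is assumed throughout, and $\varepsilon>0$ is arbitrary. For example, the Gaussian smoothing of a non-polynomial function of polynomial growth, such as the ReLU, satisfies the first item after any shift outside a countable set. Under Assumption 1, $y=\varphi$ when $d=\infty$.

\subsection{The three possible outcomes}
Let $\mu$ be an even distribution on $\T$ with finite support, and let $W=\langle y-\Phi\mu,\Phi(\cdot)\rangle$. We call $\mu$ \emph{critical} if $W\not\equiv0$ and $W\mu=W'\mu=0$.

The points of the support are called \emph{sites}. A site $z$ has \emph{multiplicity} $n$ if $\mu$ has order $n-1$ there. Its \emph{top moment} $m_{n-1}\neq0$ is the value on $(x-z)^{n-1}$ of the part of $\mu$ at $z$. Criticality means that $W$ vanishes to order at least $n+1$ at each site. A site with $n\geq2$ is a \emph{multipole}, and it is \emph{stable} if
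\[
m_{n-1}\,W^{(n+1)}(z)<0.
\]
As we will see, this means that resolving the multipole into $n$ nearby neurons increases the risk.

We say that a property holds for \emph{almost every link} if it holds almost surely for every random $\varphi\in L^2(\gamma)$ whose Hermite coefficients are independent and have densities.

\begin{thm}[Classification]\label{thm:main}
Let $3\leq d\leq\infty$. For almost every link, and for all $\varepsilon$ and $P_A$, exactly one of the following holds.
\begin{enumerate}[label=\textbf{(\alph*)}]
\item $R_\infty=0$.
\item $R_\infty>0$, $d=\infty$, all overlaps converge uniformly to one value $\cos x_*$, and $f_t$ converges to a multiple of $\Phi(x_*)$.
\item $R_\infty>0$, and $\frac1t\int_0^t\norm{f_{t'}-\Phi\mu_*}\,dt'\to0$ for a critical distribution $\mu_*$ whose largest multiplicity $n$ is at least $2$. This multiplicity is attained at a stable multipole, and
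\begin{equation}\label{eq:rates}
R(t)-R_\infty=t^{-\frac1n+o(1)},\qquad\overline{a^2}(t)=t^{1-\frac1n+o(1)}.
\end{equation}
\end{enumerate}
\end{thm}

In finite dimension, global convergence thus holds as soon as $\overline{a^2}\leq t^{\theta}$ along some sequence of times tending to infinity, for some $\theta<1/2$. The next statement holds for every link. It assumes that the network function converges, but makes no assumption on the weights.

\begin{prop}\label{prop:conv}
Suppose that $f_t$ converges weakly and $R_\infty>0$. Then $d=\infty$, all overlaps converge uniformly to one value $\cos x_*$, and the limit of $f_t$ is a finite combination of $\Phi(x_*),\Phi'(x_*),\Phi''(x_*),\dots$
\end{prop}

\subsection{Learning the whole link}
\begin{thm}\label{thm:learn}
Let $d=\infty$, let $P_A$ be symmetric, and let $\varphi$ be odd. Suppose that there is a finite positive measure $\nu$ on $[0,1]$ such that
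\begin{equation}\label{eq:mixture}
\frac{\varphi_{2j+1}}{\sigma_{2j+1}}=\int v^j\,d\nu(v)\qquad(j\geq0).
\end{equation}
Then $f_t\to\varphi$ in $L^2(\gamma)$, for every $\varepsilon>0$. Here the even coefficients of $\sigma$ are allowed to vanish.
\end{thm}

For $\sigma=\erf$, this covers the links $cz+\int_0^1\erf(\lambda z)\,d\pi(\lambda)$, where $c\geq0$ and $\pi$ is a finite positive measure. For $\sigma=\sin$, it covers the odd links whose derivative is positive definite with spectrum in $[-1,1]$.

\begin{cor}\label{cor:finite}
In the setting of Theorem \ref{thm:learn}, for every $\kappa>0$ there are $t,m_0,d_0$ with the following property. For all $m\geq m_0$ and $d\geq d_0$, the network \eqref{eq:net} has risk at most $\kappa$ at time $t$, with probability at least $1-\kappa$.
\end{cor}

\subsection{Learning can stop at any degree}
\begin{thm}\label{thm:stop}
Let $d=\infty$, $\varepsilon>0$ and $L\geq2$. There are a symmetric law $P_A$ with a positive density on an interval, and a polynomial $\varphi^\circ$ of degree $L+2$ with $\varphi^\circ_L\neq0$ and $\varphi^\circ_{L+1}=0$, such that the following holds. For every link in an $L^2(\gamma)$-neighbourhood of $\varphi^\circ$, alternative \textbf{(c)} holds with $n=L+1$, and $f_t$ converges in norm. The limit depends continuously on the link, and equals $\sum_{k\leq L}\varphi^\circ_k\He_k$ at $\varphi^\circ$.
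\end{thm}

\begin{rmk}
These results have the following limits. We obtain no rate in alternative \textbf{(a)}. We do not exclude \textbf{(c)} in finite dimension, although Proposition \ref{prop:conv} shows that $f_t$ would then have no limit. The data in Theorem \ref{thm:stop} depend on $\varepsilon$, so that theorem does not address a fixed link as $\varepsilon\to0$.
\end{rmk}

\section{Further related works}
\paragraph{\textbf{Global convergence}} The idea that a non-optimal limit is ruled out by an open set of escaping neurons is due to Chizat and Bach \cite{CB}, and is developed in \cite{Woj,PPP}. Lemma \ref{lem:escape} uses it in both directions of time, and needs only a connected set of initial weights. Quantitative convergence for a particular polynomial target, with a fixed second layer, is proved in \cite{Mah}. The uniform-in-time propagation of chaos of \cite{GB} requires the square root of the excess risk to be integrable in time, so it does not apply in alternative \textbf{(c)}.

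\medskip
\paragraph{\textbf{Diverging weights}} Martinelli et al.\ \cite{Mar} describe channels in the loss landscape of finite networks along which neurons merge and their weights diverge. Montanari and Urbani \cite{MU} and Imai, Nishiyama and Imaizumi \cite{INI} study a loss of alignment that accompanies growing outer weights. In \cite{INI} all neurons are identical, which gives a planar system. Coalescing nodes are also classical in nonlinear approximation \cite{Bra}. Our proof of Lemma \ref{lem:zeros} follows the zero-counting methods of that field and of total positivity \cite{Kar}.

\medskip
\paragraph{\textbf{Analytic gradient flows}} To compare the energy gap with a power of the norm, as in Proposition \ref{prop:mono}, is an idea from the proof of the gradient conjecture \cite{KMP} and of its version at infinity \cite{Gra}. Those results are finite-dimensional. Here there is a continuum of neurons, and the exponent is computed explicitly.

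\section{Outline of the proof}
At most times the gradient is small, and $\mu_t$ is then close to a critical distribution. Near a multipole of multiplicity $n$, the neurons gather at the $n$ critical points of $W_t$. If these have spread $\delta$, the weights are at least of order $\delta^{-(n-1)}$. The multipole contributes a term of order $\delta^2$ to both $\cE$ and $\partial_t\cA$, and the ratio of the two terms is $(n-1)/4$.

It follows that $\cE^{n-1}\cA$ is almost non-increasing, where $n$ is the largest multiplicity of a stable multipole. This gives \eqref{eq:rates}. If there is no stable multipole, the same computation shows that $W_t$ varies slowly. No neuron can then sit where $|W_t|$ is of order one, and connectedness forces all overlaps together. For Theorem \ref{thm:learn}, Descartes' rule of signs shows that no multipole is stable.

For Theorem \ref{thm:stop}, we choose the link so that the linear stage places the neurons at the extrema of a Chebyshev polynomial. The subsequent constrained dynamics, of the kind introduced in \cite{GM}, is then explicit. We show that the potential keeps its Chebyshev shape while it shrinks to a point.

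\section{Proofs}
The functions $\sqrt\varepsilon\,a(\varepsilon t)$ and $x(\varepsilon t)$ solve \eqref{eq:flow} with parameter $1$ and link $\sqrt\varepsilon\varphi$. This only rescales the critical distributions, so we take $\varepsilon=1$. Put
\[
D=\overline{W^2+a^2W'^2},\qquad S=\overline{|aW|},\qquad\beta=\overline{|aW'|},\qquad\eta=S+\beta,\qquad U=\sqrt{1+\cA}.
\]
Differentiation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:basic}
\dot\cE=-D,\quad\dot\cA=2\mu_t(W_t),\quad S^2\leq\cA D,\quad\beta^2\leq D,\quad\eta\leq U\sqrt D,\quad|\dot U|\leq\sqrt D,\quad\norm{\dot r}\leq CU\sqrt D.
\end{equation}
In particular $\int_0^\infty D<\infty$ and $U=O(\sqrt t)$, whence
\begin{equation}\label{eq:most}
\frac1t\int_t^{2t}\eta\leq C\sqrt{\cE(t)}\longrightarrow0.
\end{equation}
For complex $x$, the tensor $u^{\otimes k}$ has norm $\cosh(2\operatorname{Im}x)^{k/2}$. Hence $\Phi$ is holomorphic and bounded in a strip. Pairing $\Phi(x)$ with $\He_k(\langle u_*,\cdot\rangle)$, or with $\He_k$ if $d=\infty$, gives $\sigma_k\cos^kx$. So every even distribution satisfies
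\begin{equation}\label{eq:fourier}
|\mu(e^{ikx})|\leq C_k\norm{\Phi\mu}.
\end{equation}
In Sections \ref{sec:local}--\ref{sec:learn} we assume that $R_\infty>0$.

\subsection{Expansion near a critical distribution}\label{sec:local}
\begin{lem}\label{lem:compact}
Let $t_j\to\infty$ with $\eta(t_j)\to0$. A subsequence of $\mu_{t_j}$ converges, in the dual of some $C^N(\T)$, to a critical distribution $\mu_*$, and $f_{t_j}\to\Phi\mu_*$ in norm. The set $\cC$ of these limits is non-empty and sequentially compact for the same convergence.
\end{lem}
\begin{proof}
We drop the index $j$. Along a subsequence, $r\to r_*$ weakly in $H$, and $W\to W_*=\langle r_*,\Phi\rangle$ uniformly on a strip. Since $\langle r,y\rangle=\norm r^2+\mu(W)\to2R_\infty$, we have $r_*\neq0$ and $W_*\not\equiv0$.

Shrink the strip so that the zeros of $W_*$ in its closure are real, and let $N$ be their number with multiplicity. Eventually $W$ also has $N$ zeros there. Given $\psi\in C^N(\T)$, let $P$ be the polynomial in $e^{ix}$ of degree less than $N$ that interpolates $\psi$ at the real parts of these zeros, with multiplicity. Its coefficients are $O(\norm\psi_{C^N})$, and $|\psi-P|\leq C\norm\psi_{C^N}|W|$ on $\T$. By \eqref{eq:fourier},
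\[
|\mu(\psi)|\leq C\norm\psi_{C^N}(\norm f+S).
\]
So a subsequence converges in the dual of $C^{N+1}$, and then $f$ converges in norm. As $\eta\to0$, the limit satisfies $W_*\mu_*=W_*'\mu_*=0$. In particular its support is finite.

The set $\cC$ is non-empty by \eqref{eq:most}. The same argument applies to a sequence in $\cC$, for which $\mu(\psi-P)=0$. Its limit belongs to $\cC$, by a diagonal argument and \eqref{eq:fourier}.
\end{proof}

Call a critical distribution \emph{regular} if $W$ vanishes to order exactly $n+1$ at each site of multiplicity $n$, and has no other multiple zero.

Consider a sequence as in Lemma \ref{lem:compact} with a regular limit, whose sites $z_i$, $i\geq1$, have multiplicities $n_i$. Fix smooth cutoffs $0\leq\chi_i\leq1$, equal to $1$ near $z_i$, with small disjoint supports. Put
\[
S_i=\mu(\chi_iW),\qquad S_0=\mu(W)-\sum_{i\geq1}S_i,\qquad\text{so that}\quad\sum_{i\geq0}|S_i|\leq S.
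\]
We write $X\approx Y$ if for every $\kappa>0$ there is $C_\kappa$ such that eventually $|X-Y|\leq\kappa S+C_\kappa\beta$.

\begin{lem}\label{lem:exp}
Along such a sequence,
\begin{equation}\label{eq:exp}
\cE\approx-S_0+\sum_{i\geq1}\frac{n_i-1}2S_i.
\end{equation}
If $z_i$ is a multipole, then $\eta\geq c\,\cA^{-1/(n_i-1)}$. If this multipole is not stable, then $(S_i)_+\approx0$.
\end{lem}
\begin{proof}
\textbf{Moments at one site.} We drop the index $i$. By the Weierstrass preparation theorem, $W'=Qv$ near the site. Here $Q$ is a real monic polynomial of degree $n$, and $v$ converges to a non-vanishing holomorphic function.

Let $\bar z$ be the mean of the roots of $Q$, and use the coordinate $\xi=x-\bar z$. Call the roots $\zeta_l$, and put $\delta=\max|\zeta_l|\to0$ and $e=\frac12\sum\zeta_l^2$. Then
\[
Q=\xi^n-e\,\xi^{n-2}+\sum_{k\leq n-3}O(\delta^3)\,\xi^k,
\]
with $\delta=e=0$ if $n=1$. Let $m_k=\mu(\chi\xi^k)$, so that $m_{n-1}$ has a non-zero limit. For $\psi$ bounded in $C^N$, we have $\mu(\chi\psi)=O(1)$ and $\mu(\chi Q\psi)=O(\beta)$. Dividing by $Q$ gives
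\begin{equation}\label{eq:mom}
\mu(\chi\xi^n\psi)=O(\delta^2+\beta),\qquad m_{n+1}=e\,m_{n-1}+O(\delta^3+\beta),\qquad\mu(\chi\xi^{n+2}\psi)=O(\delta^3+\beta).
\end{equation}
Let $w_k$ be the Taylor coefficients of $W$ at $\bar z$, and $v_0=v(\bar z)$. If $n=1$, then $w_1=0$ and $S_i=w_0m_0+O(\beta)$, so $w_0=O(\eta)$.

Now let $n\geq2$. Then $w_k=O(\delta^3)$ for $1\leq k\leq n-2$, and
\[
w_{n-1}=-\frac{v_0e}{n-1}+O(\delta^3),\qquad w_n=O(\delta^2),\qquad w_{n+1}=\frac{v_0}{n+1}+O(\delta^2).
\]
With \eqref{eq:mom}, this yields
\begin{equation}\label{eq:Si}
S_i=w_0m_0-\frac{2v_0m_{n-1}}{n^2-1}\,e+O(\delta^3+\beta),\qquad\mu(\chi\xi^{n-1}W)=w_0m_{n-1}+O(\delta^3+\beta).
\end{equation}
We have $\mu(\chi\xi^{n-1}W)\approx0$: the region $|\xi|\leq\kappa$ contributes at most $\kappa S$, and $|W'|\geq c_\kappa$ on the rest of the support. Thus $w_0\approx O(\delta^3)$, and $|e|\leq C(\eta+\delta^3)$.

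\textbf{The roots are almost real.} The quantity $\mu(\chi Q/(\xi-\zeta_l))$ has the same non-zero limit as $m_{n-1}$, and its modulus is at most $C\beta/|\operatorname{Im}\zeta_l|$. Hence $|\operatorname{Im}\zeta_l|\leq C\beta$, and $\delta^2\leq2e+C\beta^2$. We conclude that
\begin{equation}\label{eq:site}
\delta^2+|w_0|\leq C\eta,\qquad e\geq-C\beta^2,\qquad S_i\approx-\frac{2v_0m_{n-1}}{n^2-1}\,e.
\end{equation}
If the multipole is not stable, then $v_0m_{n-1}>0$, and so $(S_i)_+\approx0$.

Next let $\ell=2\delta+K\beta$. For $|\xi|>\ell$ we have $\ell|\xi|^{n-1}\leq2^n|Q|$, so $|m_{n-1}|\leq\ell^{n-1}\sqrt\cA+C/K$. Taking $K$ large gives $\eta\geq c\ell^2\geq c\,\cA^{-1/(n-1)}$.

\textbf{The energy.} Let $\theta$ collect the parameters $(\bar z,m_0,\dots,m_{n-1})$ of all the sites. Let $\mu_\theta$ be the distribution which, at each $\bar z$, has order $n-1$ and these moments. The function $\mathcal{L}(\theta)=\frac12\norm{y-\Phi\mu_\theta}^2$ is analytic, and $\theta$ converges to a critical point $\theta_*$ with $\mathcal{L}(\theta_*)=R_\infty$.

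By regularity, $|W|+|W'|\geq c$ away from the sites, so $(1-\sum\chi_i)\mu$ has total variation $O(\eta)$. Together with \eqref{eq:mom} and \eqref{eq:site}, this gives $\norm{\Phi(\mu-\mu_\theta)}\leq C\eta$. At each site $w_0,\dots,w_n$ are $O(\eta)$. Therefore $|\nabla\mathcal{L}(\theta)|\leq C\eta$.

The inequality of \L ojasiewicz \cite{Loj} states that $|\mathcal{L}-\mathcal{L}(\theta_*)|\leq C|\nabla\mathcal{L}|^{1+c}$ near $\theta_*$, for some $c>0$. So $\mathcal{L}(\theta)\approx R_\infty$. Finally,
\[
R=\mathcal{L}(\theta)-(\mu-\mu_\theta)(W)+O(\eta^2).
\]
In $(\mu-\mu_\theta)(W)$, the part away from the sites is $S_0$. By \eqref{eq:mom} and \eqref{eq:site}, the site $z_i$ contributes
\[
\frac{v_0m_{n-1}}{n+1}\,e+O(\delta^3+\beta)\approx-\frac{n-1}2S_i.\qedhere
\]
\end{proof}

\subsection{A monotone quantity}
\begin{prop}\label{prop:mono}
Suppose that all elements of $\cC$ are regular. Let $n$ be the largest multiplicity of their stable multipoles, and put $q=n-1$. If there is no stable multipole, put $n=1$ and $q=1/4$.
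\begin{enumerate}[label=\textbf{(\roman*)}]
\item For every $\kappa>0$, the product $\cE^{q+\kappa}U^2$ is bounded. Moreover $\cE\leq t^{-1/(1+q)+o(1)}$.
\item Suppose that every element of $\cC$ has a site of multiplicity at least $n'\geq2$. Then $\cE^{n'-1}U^2\geq c$ for large $t$, and consequently $n'\leq n$. If $n'=n$, then \eqref{eq:rates} holds.
\end{enumerate}
\end{prop}
\begin{proof}
\textbf{(i)} We claim that there is $C$ such that, for large $t$,
\begin{equation}\label{eq:mono}
\cE\dot\cA\leq(q+\kappa)(\cA+C)D.
\end{equation}
Otherwise this fails at times $t_j\to\infty$ with $C=j$, and in particular $\dot\cA(t_j)>0$. If $\eta(t_j)\geq c$ along a subsequence, then $\cE\dot\cA\leq2\cE\eta=o(\eta^2)=o(U^2D)$ there, a contradiction.

So Lemma \ref{lem:exp} applies along a subsequence. With $P=\sum_{i\geq1}(S_i)_+$, we obtain
\[
\cE\leq\frac{n-1}2P-S_0+\frac\kappa4S+C\beta,\qquad0<\dot\cA\leq2(P+S_0),\qquad P+|S_0|\leq S.
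\]
For $n\geq2$ we have $|n-3|\leq n-1$, so
\[
(P+S_0)\big((n-1)P-2S_0\big)=(n-1)P^2+(n-3)PS_0-2S_0^2\leq(n-1)S^2.
\]
For $n=1$, the left side is at most $2|S_0|(S-2|S_0|)_+\leq S^2/4$. In both cases $\cE\dot\cA\leq(q+\kappa)S^2+C\beta^2$, and \eqref{eq:basic} gives a contradiction. This proves \eqref{eq:mono}, which says that $\cE^{q+\kappa}(\cA+C)$ is eventually non-increasing.

The same argument by subsequences, using \eqref{eq:exp}, gives $\cE\leq C\eta$ for large $t$. Hence $-\dot\cE\geq c\,\cE^2/U^2\geq c\,\cE^{2+q+\kappa}$. Integrating gives the bound on $\cE$.

\textbf{(ii)} By subsequences again, $\eta\geq cU^{-2/(n'-1)}$ for large $t$, so $\sqrt D\geq cU^{-1-2/(n'-1)}$. Since $D$ is integrable, $U$ is unbounded. Therefore
\[
\cE(t)=\int_t^\infty D\geq c\int_t^\infty U^{-1-2/(n'-1)}|\dot U|\geq c\,U(t)^{-2/(n'-1)}.
\]
Comparing with \textbf{(i)} gives $n'-1\leq q$, hence $n'\leq n$.

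Let $n'=n$. Summing $|U(t')-U(t)|\leq\sqrt{t\cE(t)}$, valid for $t\leq t'\leq2t$, over dyadic times gives $U^2\leq t^{1-1/n+o(1)}$. The two upper bounds and $\cE^{n-1}U^2\geq c$ imply the two lower bounds in \eqref{eq:rates}.
\end{proof}

\subsection{Collapse of the overlaps}
\begin{lem}\label{lem:escape}
Suppose that $\sup_{|t'-t|\leq1}\norm{W_{t'}-W_t}_{C^1}\to0$. Suppose also that no limit point of $W_t$ vanishes identically, and that the non-zero critical values of these limit points are bounded away from zero. Then $\sup_\omega|W_t(x(t,\omega))|\to0$, $d=\infty$, and the diameter of the set of overlaps tends to zero.
\end{lem}
\begin{proof}
Fix a small $\kappa>0$. By compactness there are $c$ and $t_0$ such that, for $t\geq t_0$,
\begin{itemize}
\item $|W_t'|\geq c$ wherever $\kappa\leq W_t\leq3\kappa$;
\item $\norm{W_{t'}-W_t}_{C^1}\leq\min(\kappa/2,\,c/2,\,c^2\kappa/4)$ whenever $|t'-t|\leq1$.
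\end{itemize}

Suppose that a neuron has $a\geq0$ and $W_t(x)\geq2\kappa$ at a time $t\geq t_0$. For $t'\in[t,t+1]$, let $\psi(t')=W_t(x(t'))$. While $\psi\geq\kappa$, the weight $a$ increases, and $\dot\psi\geq ac^2/2$ whenever $\psi\leq3\kappa$. So $\psi\geq2\kappa$ and $\dot a\geq\kappa$ throughout, and
\[
\psi(t+1)\geq2\kappa+\min(\kappa,c^2\kappa/4).
\]
The hypothesis on the neuron therefore holds again at time $t+1$. By induction, $\dot a\geq\kappa$ forever. Since $D$ is integrable, the open set of labels with $a>0$ and $W_t(x)>2\kappa$ has zero mass, so it is empty.

The equations of a neuron are invariant under $(a,t)\mapsto(-a,-t)$. So a neuron with $a\leq0$ and $W_t(x)\geq2\kappa$ at time $t$ had $a(t_0+1)\leq-\kappa(t-t_0-1)$. As $a(t_0+1,\cdot)$ is bounded, there is no such neuron for large $t$.

Thus eventually $W_t(x)\leq2\kappa$ for every neuron. The lower bound follows by changing the signs of $a$ and $W$. This proves the first assertion.

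The overlaps fill an interval, because $\operatorname{supp}P_A$ is connected. A non-zero analytic function cannot vanish on an interval, so the length of this interval tends to zero. If $d<\infty$, the interval is always $[-1,1]$, since neurons at $x=0$ and $x=\pi$ stay there. Hence $d=\infty$.
\end{proof}

\begin{cor}\label{cor:collapse}
Suppose that all elements of $\cC$ are regular and have no stable multipole. Then the distance from $f_t$ to $\{\Phi\mu:\mu\in\cC\}$ tends to zero, and the conclusions of Lemma \ref{lem:escape} hold.
\end{cor}
\begin{proof}
By Proposition \ref{prop:mono}, $\cE^{1/2}U^2$ is bounded, so $\int_t^\infty U^2D\leq C\sqrt{\cE(t)}$. By \eqref{eq:basic}, $\int_t^{t+1}(\norm{\dot r}^2+\eta^2)\to0$. With Lemma \ref{lem:compact}, this gives the first assertion and the first two hypotheses of Lemma \ref{lem:escape}.

Suppose that the potentials of some $\mu^j\in\cC$ have non-zero critical values tending to zero. We may assume that $\mu^j\to\mu_*\in\cC$. By regularity, we may also assume that the critical points in question tend to a site $z$ of $\mu_*$, of multiplicity $n$ say.

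The sites of $\mu^j$ near $z$ have total multiplicity at least $n$. Otherwise $\mu^j$ would locally annihilate a monic polynomial of degree $n-1$ with roots tending to $z$, and the top moment of $\mu_*$ would vanish. These sites therefore account for all $n$ critical points of the potential near $z$. But the potential vanishes at sites, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume $R_\infty>0$. All elements of $\cC$ have the same risk, so by Lemma \ref{lem:generic}, $\cC$ consists of one regular distribution $\mu_*$. Convergence in time average follows from \eqref{eq:most} and Lemma \ref{lem:compact}.

If $\mu_*$ has a multipole, apply Proposition \ref{prop:mono}\textbf{(ii)} with $n'$ its largest multiplicity. This gives \textbf{(c)}. Otherwise Corollary \ref{cor:collapse} applies. The overlaps then form a shrinking interval, which moves continuously and approaches the finite zero set of $V_*$. So it converges to a point, which carries $\mu_*$. This is \textbf{(b)}.
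\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
By Lemma \ref{lem:compact}, the weak limit is $\Phi\mu_*$ with $\mu_*$ critical. Moreover $W_t\to W_*$ in $C^1$, and $W_*$ has finitely many critical values. So Lemma \ref{lem:escape} applies, and the overlaps converge to a point carrying $\mu_*$ as above.
\end{proof}

\subsection{Learning the whole link}\label{sec:learn}
In the setting of Theorem \ref{thm:learn}, the law of $(a,s)$ stays invariant under $(a,s)\mapsto(-a,-s)$. Hence $\overline{as^k}=0$ for even $k$, and the even coefficients of $\sigma$ play no role. We may take them non-zero. All elements of $\cC$ are odd in $s$.

\begin{lem}\label{lem:zeros}
Under \eqref{eq:mixture}, a critical distribution $\mu$ that is odd in $s$ is regular and has no stable multipole.
\end{lem}
\begin{proof}
Define a distribution on $[0,1]$ by $\hat\mu(\psi)=\mu(s\,\psi(s^2))$. Put $\lambda=\nu-\hat\mu$ and $k(z)=\sum_j\sigma_{2j+1}^2z^j$. Then
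\[
V(s)=s\,G(s^2),\qquad G(u)=\lambda\big(v\mapsto k(uv)\big).
\]
Let the sites $v_i$ of $\hat\mu$ have multiplicities $k_i$. The corresponding sites of $\mu$ have multiplicity $k_i$ if $0<v_i<1$, $2k_i$ if $v_i=0$, and $2k_i-1$ if $v_i=1$. So $G$ vanishes to order at least $k_i+1$ at interior sites, and at least $k_i$ at endpoint sites.

We have $\nu(G)=\lambda(G)=\norm{y-\Phi\mu}^2>0$. In particular, $\nu$ gives mass to the complement of the sites. Let $Z$ be the number of zeros of $G$ in $[0,1]$. All zeros are counted with multiplicity.

\emph{Claim: given fewer than $Z$ prescribed zeros in $[0,1]$, there is an analytic $\psi$ with exactly these zeros in $[0,1]$ and $\lambda(\psi)=0$.}

Let $Z'-1$ be the number of prescribed zeros. Select $Z'$ zeros of $G$, of which $\ell$ are at the origin. The corresponding functions $v\mapsto\partial_u^pk(uv)$ span a space of dimension $Z'$, on which $\lambda$ vanishes. An element of this space has the form $\sum_j\sigma_{2j+1}^2b_jv^j$, where for $j\geq\ell$ the sequence $b_j$ is an exponential polynomial in $j$ with $Z'-\ell$ parameters.

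Such an exponential polynomial is either zero or has at most $Z'-\ell-1$ real zeros. So if $(b_j)\neq0$, its initial zero terms and its sign changes number at most $Z'-1$ in total. Descartes' rule bounds the number of positive zeros of a power series by its number of sign changes (see \cite[Part V]{PS} for both facts). Thus a non-zero element of the space has at most $Z'-1$ zeros in $[0,1]$. Imposing the $Z'-1$ linear conditions proves the claim.

Now prescribe a zero of order $k_i$ at each endpoint site, and of order $2\lceil k_i/2\rceil$ at each interior site. The total is at most $Z$. If it were less than $Z$, the claim would give $\psi\geq0$, vanishing only at the sites, with $\nu(\psi)=\hat\mu(\psi)=0$. This is impossible.

So the total equals $Z$. Hence the interior $k_i$ are odd, and $G$ has no zeros beyond those listed. This is regularity. It also shows that $G$ has constant sign, and $\nu(G)>0$ gives $G\geq0$.

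Finally, lower the prescribed order at one site to $k_i-1$. The claim gives $\psi\geq0$ with $\hat\mu(\psi)=\nu(\psi)>0$. So at every site with $s\geq0$, oriented by increasing $s$ where $s<1$, both the top moment of $\mu$ and $W^{(n+1)}$ are positive. By symmetry, their product is also positive at the other sites.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
We may assume $\nu\neq0$, so that $\varphi_1\neq0$. Suppose that $R_\infty>0$. By Lemma \ref{lem:zeros} and Corollary \ref{cor:collapse}, the interval of overlaps shrinks. As it is symmetric, every $\mu\in\cC$ is supported at $s=0$.

Since $D(0)=\sigma_1^2\varphi_1^2\cA(0)>0$, we have $R_\infty<R(0)=\frac12\norm\varphi^2$, so $\mu\neq0$. Being odd in $s$, it has multiplicity at least $2$. Proposition \ref{prop:mono}\textbf{(ii)} then produces a stable multipole, contradicting Lemma \ref{lem:zeros}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
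Choose $t$ with $R(t)\leq\kappa/2$ for $d=\infty$. The flow \eqref{eq:flow} and its risk depend on $d$ only through the initial law of $x$ and the kernel
\[
\langle\Phi(x),\Phi(x')\rangle=\mathbb{E}_{w,w'}\sum_k\sigma_k^2\big(\cos x\cos x'+\sin x\sin x'\langle w,w'\rangle\big)^k.
\]
Both converge as $d\to\infty$, the kernel in $C^2$. By Gronwall's inequality, so does the risk at time $t$.

On $[0,t]$ the weights are bounded, and the first two derivatives of $u\mapsto\sigma(\langle u,\cdot\rangle)$ on the sphere are bounded independently of $d$. Couple \eqref{eq:net} with $m$ independent mean-field neurons having the same initial values, as in \cite{MMM}. Gronwall's inequality bounds the expected $L^2$ distance between the two networks by $C_t/\sqrt m$, uniformly in $d$. Markov's inequality concludes.
\end{proof}

\subsection{Construction of a collapse of any order}
We now prove Theorem \ref{thm:stop}. Let $n=L+1\geq3$. We regard $\Phi$ and all distributions as depending on $s$, so that
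\[
V_t(s)=\sum_k\sigma_k\big(\varphi_k-\sigma_k\overline{as^k}\big)s^k.
\]
Parameters are chosen in the order $\kappa$, $C_0$, $\theta$, $K=\theta^{-4}$, $h\leq\theta^3$, $\iota$. Here $C_0$ is large and $\kappa,\theta,h,\iota$ are small. Outside Step 3, constants do not depend on $\theta,K,h,\iota$ unless they carry the subscript $h$.

\medskip
\paragraph{\textbf{Step 1: the data}}
Let $T=\sum c_k\xi^k$ be minus the Chebyshev polynomial of degree $n+1$. Then $c_{n+1}<0$, $c_n=0$ and $c_{n-1}>0$. Its critical points are $\zeta_j=\cos\frac{j\pi}{n+1}$, $1\leq j\leq n$, with values $e_j=(-1)^{j+1}$.

Let $p_j$ be the probability weights proportional to $1/|T''(\zeta_j)|=-e_j/T''(\zeta_j)$. By the formula for divided differences, and since $\sum\zeta_j=0$,
\begin{equation}\label{eq:tau}
\tau_k:=\sum_jp_je_j\zeta_j^k=0\quad\text{for }k\leq n,\ k\neq n-1,\qquad\tau_{n-1}>0.
\end{equation}
Put $g=h^{3-n}$ and $M=\coth(1)\sum_jp_j\zeta_j^2$, and define $\varphi^\circ$ by
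\[
\sum_k\sigma_k\varphi_k^\circ s^k=h^4\,T(s/h)+\sigma_1^2h^2Ms.
\]
Let $P_A^\circ$ put mass $p_j$ at $h\zeta_j/\sinh1$. It will be smoothed at the end of Step 3.

\medskip
\paragraph{\textbf{Step 2: invariant regions}}
Choose $\kappa<1-\zeta_1$ so that $e_jT\geq1/2$ and $e_jT''<0$ on $J_j=[\zeta_j-\kappa,\zeta_j+\kappa]$. Write $[\alpha]=\max(-\kappa,\min(\alpha,\kappa))$. In the $(\alpha,\xi)$ plane, set
\begin{gather*}
B_0=\{|\alpha|-\sgn(\alpha)T(\xi)\leq C_0\},\qquad B_j=\{e_j\alpha\geq1,\ \xi\in J_j\},\\
\cK=\{\xi\leq\zeta_1+[\alpha],\ -\xi\leq\zeta_1+[e_n\alpha]\}\cap(B_0\cup\dots\cup B_n).
\end{gather*}
We claim that $\cK$ and $B_1,\dots,B_n$ are forward invariant, with strictly inward crossing, for any system of the form
\begin{equation}\label{eq:planar}
\alpha'=T(\xi)+\upsilon\alpha+O(\theta),\qquad\xi'=\alpha T'(\xi)+O\big(\theta(1+|\alpha|)\big),\qquad0\leq\upsilon\leq\theta.
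\end{equation}
This is immediate for $B_1,\dots,B_n$, and on the two horizontal parts of the curve $\xi=\zeta_1+[\alpha]$. On its slanted part, $\alpha T'\leq0$, so $(\xi-\alpha)'\leq-1/2+O(\theta)$. The second constraint is symmetric to the first, because $T(-\xi)=e_nT(\xi)$.

On $\partial B_0\cap\{|\xi|\leq1\}$, the derivative of $|\alpha|-\sgn(\alpha)T$ is
\[
\sgn(\alpha)T-|\alpha|T'^2+O(\theta).
\]
Outside the interiors of $B_1,\dots,B_n$, either $\sgn(\alpha)T\leq-1/2$ or $|T'|\geq c$. So this derivative is negative for large $C_0$ and small $\theta$.

\medskip
\paragraph{\textbf{Step 3: the initial stages}}
Run the flow with data $(\varphi^\circ,P_A^\circ)$. We also follow massless neurons started anywhere in the convex hull of the atoms. In the variables $\alpha=a/h$, $\xi=s/h$ and the time $\vartheta=h^3t$, as long as $\alpha,\xi$ are bounded,
\[
\alpha'=T+\lambda_0+\lambda_1\xi+O(h),\qquad\xi'=\alpha(1-h^2\xi^2)(T'+\lambda_1)+O(h),
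\]
where $\lambda_0=-\sigma_0^2h^{-3}\overline\alpha$ and $\lambda_1=\sigma_1^2h^{-1}(M-\overline{\alpha\xi})$. Therefore
\begin{equation}\label{eq:relax}
\begin{aligned}
h^3\lambda_0'&=-\sigma_0^2\big(\lambda_0+\lambda_1\overline\xi+\overline T+O(h)\big),\\
h\lambda_1'&=-\sigma_1^2\big(\lambda_0\overline\xi+\lambda_1\overline{\alpha^2+\xi^2}+\overline{\xi T+\alpha^2T'}+O(h)\big).
\end{aligned}
\end{equation}
Work up to the first time at which $\alpha$ or $\xi$ becomes large, $\overline\xi$ ceases to be small, or $\overline{\alpha^2+\xi^2}$ becomes small. The limits found below show that this does not happen for $\vartheta\leq K$ when $h$ is small. Comparison in \eqref{eq:relax} gives
\[
|\lambda_0|+|\lambda_1|\leq2\sigma_1^2Mh^{-1}e^{-c\vartheta/h}+C,
\]
where $c$ does not depend on the upper bound for $\alpha,\xi$. In particular $\overline\alpha=O(h^2)$ and $\overline\xi{}'=O(1)$.

For $\vartheta\leq\sqrt h$, we have $(\alpha-\overline\alpha)'=\lambda_1(\xi-\overline\xi)+O(1)$ and $\xi'=\lambda_1\alpha+O(1)$. Hence
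\[
(\alpha,\xi)=\alpha(0)\,(\cosh\Lambda,\sinh\Lambda)+O(\sqrt h),\qquad\Lambda=\int_0^\vartheta\lambda_1.
\]
At $\vartheta=\sqrt h$ we have $\lambda_1=O(1)$, so $\overline{\alpha\xi}\to M$ and $\Lambda\to1$ as $h\to0$.

From then on, $\lambda_0,\lambda_1$ are bounded and $\alpha,\xi$ are Lipschitz. Subtract from $(\lambda_0,\lambda_1)$ the pair that annihilates the main terms of the brackets in \eqref{eq:relax}. The same comparison shows that the difference is $O(h)$ for $\vartheta\geq2\sqrt h$. So the atoms converge to the unique solution of the ordinary differential equation obtained by inserting this pair. By \eqref{eq:tau}, that solution is
\[
\xi=\zeta_j,\qquad\alpha=\zeta_j\coth1+e_j\vartheta,\qquad\lambda_0=\lambda_1=0.
\]

In the limit, the massless neurons follow $\alpha'=T$, $\xi'=\alpha T'$, starting from the segment $\alpha=\xi\coth1$, $|\xi|\leq\zeta_1$. They stay in the strip $|\xi|\leq\zeta_1$, and in the interior of $B_0\cup\dots\cup B_n$ by Step 2. The set $\{\alpha\leq0,\ \zeta_1-\kappa\leq\xi\leq\zeta_1\}$ is backward invariant, and $\alpha'\geq1/2$ there. So it contains no neuron at $\vartheta=K$, and neither does its mirror image. At time $t_0=Kh^{-3}$, all neurons therefore lie in the interior of $\cK$, with $|\alpha|<2K$.

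Fix a small $h$. Let $P_A$ be symmetric, with a positive density on the convex hull of the atoms, and with mass at least $(1-\iota)p_j$ within distance $\iota$ of the $j$-th atom. Call $\Omega_j$ the corresponding set of labels. Let $\norm{\varphi-\varphi^\circ}\leq\iota$. As $\iota\to0$, the flow on $[0,t_0]$ converges uniformly to the one just described.

\medskip
\paragraph{\textbf{Step 4: a reference trajectory}}
For $\varphi^\circ$, let $\mu_*$ be the distribution at $s_*=0$ with moments $\varphi_k^\circ/\sigma_k$, $k\leq n-1$. Its potential is $V_*=gc_{n+1}s^{n+1}$ and its top moment is positive. So it is critical, regular and stable.

The equations $V_*^{(k)}(s_*)=0$, $k\leq n$, have a triangular Jacobian in $(m_0,\dots,m_{n-1},s_*)$. Its diagonal entries are $-k!\sigma_k^2$ for $k<n$, and $V_*^{(n+1)}(0)-n!\,n\sigma_n^2m_{n-1}<0$. So $\mu_*$ continues smoothly to the link $\varphi$, with $s_*=O_h(\iota)$. It remains regular and stable, by Hurwitz's theorem. Put $r_*=\varphi-\Phi\mu_*$.

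For $t\geq t_0$, define $A(t)$ and $\delta(t)\in(0,h)$ by
\[
gc_{n-1}(h^2-\delta^2)=\sigma_{n-1}^2\tau_{n-1}A\delta^{n-1},\qquad\dot A=\lambda:=g\delta^{n+1},\qquad A(t_0)=Kh.
\]
Then $A\uparrow\infty$, $\delta\downarrow0$, and $A\delta^{n-1}$ increases. Also $\delta(t_0)/h\to1$ as $h\to0$, because $n\geq3$. It follows that
\begin{equation}\label{eq:scales}
\frac{|\dot\delta|}\delta\leq\frac{\dot A}A,\qquad\frac\delta A\leq\frac1K,\qquad\lambda\leq h^3\delta,\qquad ch^3\delta^2\leq A\lambda\leq Cg^2h^2\delta^2.
\end{equation}
Define
\[
\tilde\mu(\psi)=A\sum_jp_je_j\psi(s_*+\delta\zeta_j)+A\sum_{k=0}^nb_k\delta^k\frac{\psi^{(k)}(s_*)}{k!},\qquad\tilde r=\varphi-\Phi\tilde\mu,\qquad\tilde V=\langle\tilde r,\Phi\rangle.
\]
The $b_k$ are chosen so that $\tilde V(s_*+\delta\xi)$ and $\lambda T(\xi)$ have the same Taylor coefficients up to order $n$. This is possible because $\Phi(s_*),\dots,\Phi^{(n)}(s_*)$ are linearly independent. We claim that
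\begin{equation}\label{eq:ref}
|b_k|\leq C(h+K^{-1}),\qquad\norm{\tilde r-r_*}\leq Cg\delta^2,\qquad|\tilde\mu(1)-\mu_*(1)|\leq Ch^3\delta.
\end{equation}
For $\varphi^\circ$, the defining equations are diagonal:
\[
\sigma_k^2A\delta^k(\tau_k+b_k)=gc_k(h^{n+1-k}-\delta^{n+1-k})+\sigma_1^2h^2M\mathbf{1}_{k=1}.
\]
So $b_{n-1}=b_n=0$. For $k\leq n-2$, the first term on the right is $O(A\delta^{n-1}h^{n-1-k})$, and $A\delta\geq Kh^2/2$. The moments of $\tilde\mu-\mu_*$ are $-gc_k\delta^{n+1-k}/\sigma_k^2$ for $k\leq n$, and at most $A\delta^k$ in modulus for $k>n$. This gives \eqref{eq:ref} for $\varphi^\circ$.

For general $\varphi$, the moments of $\tilde\mu-\mu_*$ at $s_*$ of order at most $n$ solve a linear system. Its matrix, and its right side divided by $\delta^2$, are bounded and Lipschitz in $s_*$, uniformly in time. So these moments change by $O_h(\iota\delta^2)$. The moments of $\mu_*$ of order less than $n$ change by $O_h(\iota)$, and the $n$-th stays zero. As $A\delta^{n-1}$ is bounded below, \eqref{eq:ref} persists for small $\iota$.

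In particular, $\tilde V(s_*+\delta\xi)=\lambda(T(\xi)+O(h))$ in $C^n[-2,2]$.

\medskip
\paragraph{\textbf{Step 5: the flow follows the reference forever}}
Now put $a^\circ=a-\overline a+\mu_*(1)$, $\alpha=a^\circ/\delta$ and $\xi=(s-s_*)/\delta$. Define a function $E$ and numbers $\Delta_j$ by
\[
V-\overline V=\tilde V+\lambda E(\xi),\qquad e_j+\Delta_j=\text{mean of }a^\circ/A\text{ over }\Omega_j,
\]
where $\overline V$ is the average of $V$ over the neurons. Consider the maximal interval starting at $t_0$ on which
\begin{equation}\label{eq:boot}
\norm E_{C^n[-2,2]}\leq\theta,\qquad\max_j|\Delta_j|\leq\theta,\qquad|\overline a-\mu_*(1)|\leq h^2\delta.
\end{equation}
By Step 3, at $t_0$ these three quantities are at most $\theta^2$, $\theta^2$ and $Ch^3\delta$, and $D(t_0)\leq C\lambda^2$. We will improve each bound in \eqref{eq:boot}.

\emph{Confinement.} In the time $d\vartheta=g\delta^n\,dt$, every neuron satisfies \eqref{eq:planar}. So all neurons stay in $\cK$, with $|a|\leq CA$. Those of $\Omega_j$ stay in $B_j$, with $e_ja\geq A/5$.

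\emph{The gradient is small.} Differentiating \eqref{eq:flow} gives
\[
\tfrac12\dot D=\overline{2W'\dot a\dot x+aW''\dot x^2}-\norm{\dot r}^2.
\]
On $\cK$ we have $|W'|\leq Cg\delta^n$. Also $aW''\leq0$ on $B_1,\dots,B_n$, and $|aW''|\leq Cg\delta^n$ on $B_0\cap\cK$. Hence $\dot D\leq Cg\delta^nD$.

The identity $\langle r-\tilde r,\Phi(s_*)\rangle=\overline V+\lambda E(0)$ gives $|\overline V|\leq C\norm{r-\tilde r}+\lambda$. Moreover,
\[
\norm{r-\tilde r}^2=(\tilde\mu-\mu)(V-\tilde V),\qquad|(\mu-\tilde\mu)(1)|\leq2h^2\delta.
\]
With \eqref{eq:scales}, we deduce that
\begin{equation}\label{eq:convex}
\tfrac12\norm{r-\tilde r}^2+\lambda(\mu-\tilde\mu)(E)\leq Ch^4\delta^2\leq ChA\lambda.
\end{equation}
Since $|(\mu-\tilde\mu)(E)|\leq CA$, this implies
\begin{equation}\label{eq:close}
\norm{r-\tilde r}\leq C\sqrt{A\lambda}\leq Cgh\delta,\qquad\sup_{[-2,2]}|E^{(n+1)}|\leq Ch^2.
\end{equation}
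Over an interval $[t_1,t_2]$ of length one in $\vartheta$, both $A$ and $\delta$ change by a factor $1+O(1/K)$. So
\[
\int_{t_1}^{t_2}D=\tfrac12(\mu_{t_2}-\mu_{t_1})(V_{t_1}+V_{t_2})\leq CA\lambda+Ch^2\delta\sqrt{A\lambda}\leq CA\lambda.
\]
Combining this with $\dot D\leq Cg\delta^nD$, and using $D(t_0)\leq C\lambda^2$ on the first such interval, we get
\[
D\leq Cg\delta^nA\lambda\leq CK^{-1}(Ag\delta^n)^2.
\]
Let $z_j$ be the unique critical point in $J_j$ of $\xi\mapsto V(s_*+\delta\xi)$. The last bound shows that the mean of $|\xi-z_j|$ over $\Omega_j$ is $O(K^{-1/2})=O(\theta^2)$. Also,
\[
z_j-\zeta_j=-E'(\zeta_j)/T''(\zeta_j)+O(\theta^2).
\]

\emph{The shape is stable.} Insert these facts and \eqref{eq:ref} in \eqref{eq:convex}, and divide by $A\lambda$. Neurons outside the $\Omega_j$ contribute $O(\iota)$, and we obtain
\begin{equation}\label{eq:key}
\sum_jp_j\Delta_jE(\zeta_j)+\sum_jp_j\frac{E'(\zeta_j)^2}{|T''(\zeta_j)|}\leq C\theta^3.
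\end{equation}
Since $\partial_ta^\circ=V-\overline V$, we have $d\Delta_j/d\log A=E(\zeta_j)-\Delta_j+O(\theta^2)$. By \eqref{eq:key},
\[
\frac d{d\log A}\sum_jp_j\Delta_j^2\leq-2\sum_jp_j\Delta_j^2+C\theta^3.
\]
So $|\Delta_j|\leq C\theta^{3/2}$, and then \eqref{eq:key} gives $|E'(\zeta_j)|\leq C\theta^{5/4}$.

Averaging the definition of $E$ over the neurons, and using $\tau_0=0$, gives $\sum_jp_jE(\zeta_j)=O(\theta^2)$. By \eqref{eq:close}, $E$ is within $O(h^2)$ of a polynomial of degree $n$. Such a polynomial is determined by this weighted sum and by its derivatives at the $n$ points $\zeta_j$. Hence $\norm E_{C^n[-2,2]}\leq C\theta^{5/4}$.

Finally, $V(s_*)=\langle r-r_*,\Phi(s_*)\rangle$, and $\Phi(0)=\sigma_0\He_0$. By \eqref{eq:ref} and \eqref{eq:close},
\[
\partial_t\overline a=\overline V=V(s_*)+O(\lambda)=-\sigma_0^2\big(\overline a-\mu_*(1)\big)+O(h^3\delta)+O_h(\iota\delta).
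\]
As $|\dot\delta|\leq h^3\delta$, this gives $|\overline a-\mu_*(1)|\leq Ch^3\delta$.

All three bounds in \eqref{eq:boot} are strictly improved, so they hold for every $t\geq t_0$. By \eqref{eq:ref} and \eqref{eq:close}, $f_t\to\Phi\mu_*$. Thus $R_\infty>0$ and $\cC=\{\mu_*\}$, and Proposition \ref{prop:mono}\textbf{(ii)} gives \eqref{eq:rates} with $n=L+1$. This proves Theorem \ref{thm:stop}.\qed

\appendix
\section{Generic links}
\begin{lem}\label{lem:generic}
For almost every link, all critical distributions are regular, and distinct critical distributions have distinct risks.
\end{lem}
\begin{proof}
The \emph{type} of an even distribution is the list of its multiplicities in $(0,\pi)$ and at the poles $0,\pi$. There are countably many types. Those of a given type form a manifold. An interior site of multiplicity $n$ contributes $n+1$ to its dimension. A site at a pole has $n$ odd, and contributes $(n+1)/2$.

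The potential $V$ is analytic near $[-1,1]$. Criticality says that it vanishes to order at least $n+1$ at interior sites, and at least $(n+1)/2$ at poles. So there are as many equations as unknowns.

Fix a pair of types and a large $N$, and condition on $(\varphi_k)_{k>N}$. Varying $(\varphi_0,\dots,\varphi_N)$ adds to $V$ an arbitrary polynomial of degree at most $N$. By Hermite interpolation, the criticality equations are therefore a submersion in these variables.

A failure of regularity adds either one equation (a higher order at a site, or a zero at an unoccupied pole), or two equations and one unknown (a new interior double zero). The enlarged system is still a submersion. Its solutions form a manifold of dimension $N$, whose projection on $(\varphi_0,\dots,\varphi_N)$ is Lebesgue-null.

By Sard's theorem, for almost all $(\varphi_0,\dots,\varphi_N)$ every solution of the criticality equations is non-degenerate. The non-degenerate solutions are covered by countably many smooth local branches. Along a branch, criticality shows that the derivative of the risk in $\varphi_k$ is $\varphi_k-\sigma_k\mu(s^k)$. For large $N$, two distinct distributions of the chosen types differ on some $s^k$ with $k\leq N$. So the difference of their risks has non-zero gradient, and vanishes only on a null set. Fubini's theorem concludes the proof.
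\end{proof}

\end{document}
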